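# Recovery thresholds for affine matrix rank minimization via the fraction function penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraction function penalty $P_a(X)=\sum_i a\sigma_i(X)/(1+a\sigma_i(X))$ tends to the rank as $a\to\infty$. We study how many Gaussian measurements its global minimizer needs to recover an $n\times n$ matrix of rank $r=o(n)$. Let FR be the number of measurements per degree of freedom. If the nonzero singular values equal $1$ and $a\le3$, there is a sharp threshold at $\mathrm{FR}=1+2/(1+a)^4$. For large $a$, growing rank and any bounded condition number, the threshold is $1+(1+o(1))/(2\log_2a)$. Thus, with excess sampling $\varepsilon$, the penalty behaves like the rank only when $a$ is exponential in $1/\varepsilon$. Moreover, recovery is not monotone in $a$. At $\mathrm{FR}=1.01$ the global minimizer is correct for $a=3$, wrong for every $a$ between $10^3$ and $10^8$, and correct again for all sufficiently large $a$.

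## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ have rank $r$, let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^d$ be linear, and put $b=\mathcal A(M)$. The affine matrix rank minimization problem is

$$(\mathrm{ARMP})\qquad \min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b .$$

The amount of data is measured by the freedom ratio $\mathrm{FR}=d/(r(2n-r))$. For Gaussian $\mathcal A$, ARMP recovers $M$ as soon as $\mathrm{FR}>1$ [2]. Its convex relaxation

$$(\mathrm{NuARMP})\qquad \min_X\ \|X\|_*\quad\text{s.t.}\quad \mathcal A(X)=b$$

has a sharp threshold, which equals $3$ when $r=o(n)$ [3–5].

Cui, Peng, Li, Zhang and Yu [1] considered the transformed problem

$$(\mathrm{TrARMP})\qquad \min_X\ P_a(X)=\sum_i\rho_a(\sigma_i(X))\quad\text{s.t.}\quad \mathcal A(X)=b,\qquad \rho_a(t)=\frac{at}{1+at}.$$

Up to scaling, $P_a$ is also the transformed Schatten-1 penalty of [6]. It joins NuARMP ($a\to0$) to ARMP ($a\to\infty$). The motivation in [1] is that the nuclear norm needs too many observations and that $a$ can be tuned. The completion experiments there succeed at $\mathrm{FR}=1.064$ with $a=1$, but not with $a=30$ or $a=100$. This raises two questions. What freedom ratio does a given $a$ require? Can a large $a$ harm the model itself, and not only the algorithm?

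Earlier guarantees for TrARMP [7] and for related non-convex models [8–10] are stated through restricted isometry constants, which do not locate a threshold in FR. Recovery near $\mathrm{FR}=1$ by non-convex shrinkage was observed numerically in [11]. For sparse vectors, $\ell_p$ minimization has been studied by the replica method [12], and its uniform recovery guarantees can only improve as $p$ decreases [13]. One would therefore expect the global minimizer of TrARMP to improve with $a$.

We prove three results for Gaussian $\mathcal A$ and $r=o(n)$. If the nonzero singular values of $M$ equal $1$ and $a\le3$, the threshold of TrARMP is exactly

$$F_a=1+\frac{2}{(1+a)^4}\tag{1}$$

(Theorem 2). This curve falls from $3$ to $1+1/128$. To our knowledge, no threshold strictly between those of ARMP and NuARMP had been determined for the global minimizer of a non-convex spectral penalty. For large $a$ and $r\to\infty$, formula (1) is false, and the threshold is

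$$1+\frac{1+o(1)}{2\log_2a}\tag{2}$$

(Theorem 3). Finally, increasing $a$ can turn success into failure (Theorem 4).

Section 2 derives an inequality that every distant competitor of $M$ must satisfy. Sections 3 and 4 prove (1) and (2). Section 5 treats non-monotonicity, and Section 6 lists what remains open.

## 2 A necessary condition for competing solutions of TrARMP

Throughout, $\mathcal A(X)=(\langle A_j,X\rangle)_{j\le d}$, where the $A_j$ have independent standard Gaussian entries. We assume

$$n\to\infty,\qquad 1\le r=o(n),\qquad \frac d{2rn}\to F\in(1,\infty),$$

so that $\mathrm{FR}\to F$. The parameter $a>0$ is fixed. The matrix $M$ is deterministic, and its nonzero singular values lie in $[1,\kappa]$ with $\kappa$ fixed. We call $M$ *flat* if $\kappa=1$. Rescaling $M$ is equivalent to rescaling $a$. "W.h.p." means with probability tending to $1$.

**Definition 1.** A *competitor* is a matrix $X\ne M$ with $\mathcal A(X)=b$ and $P_a(X)\le P_a(M)$. TrARMP *recovers* $M$ if there is no competitor. It *fails* if some feasible $X$ has $P_a(X)<P_a(M)$.

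By rotation invariance we take $M$ diagonal and supported on its upper left $r\times r$ block. We write $Z_{11},Z_{12},Z_{21},Z_{22}$ for the corresponding blocks of a matrix $Z$, padded with zeros when needed, and $u^\perp$ for the last $n-r$ coordinates of a vector $u$. For $X\neq M$ with singular value decomposition $\sum_i\sigma_iu_iv_i^T$, put

$$t=\sqrt{n/d}\,\|X-M\|_F,\qquad s_i^2=\tfrac12\big(\|u_i^\perp\|^2+\|v_i^\perp\|^2\big),\qquad x_i=\sigma_is_i/t .$$

The last $n-r$ rows and columns of $X$ are those of $X-M$. Hence

$$\sum_ix_i^2\le d/n.\tag{3}$$

Below, $H\in\mathbb R^{n\times n}$, $g\in\mathbb R^d$ and $\gamma\in\mathbb R$ are standard Gaussian, independent of each other and of $\mathcal A$. We use Gaussian concentration, and the bound $\sqrt p+\sqrt q+O_P(1)$ for the norm of a $p\times q$ Gaussian matrix. By the quarter-circle law, for fixed $\varepsilon>0$, w.h.p.

$$\sum_i\big(\sigma_i(H_{22})-(2-\varepsilon)\sqrt n\big)_+^2\ge c_\varepsilon n^2\gg d,\tag{4}$$

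and the same holds for $H$.

**Lemma 1** (Gordon [14]). *Let $S$ be a set of matrices of unit Frobenius norm and $C$ a closed set of matrices, both nonempty. In the sense of stochastic domination,*

$$\inf_{Z\in S}\|\mathcal A(Z)\|+\gamma\ \succeq\ \|g\|-\sup_{Z\in S}\langle H,Z\rangle,\qquad \min_{\|h\|=1}\operatorname{dist}(\mathcal A^*h,C)+\gamma\ \succeq\ \operatorname{dist}(H,C)-\|g\|.$$

Both statements are Gordon's min–max comparison of $\langle h,\mathcal A(Z)\rangle+\gamma$ with $\langle H,Z\rangle+\langle g,h\rangle$. In the second, one subtracts $\langle G,Z\rangle$ and minimizes over pairs $(h,G)$ with $G\in C$. Restricting to $\gamma\le0$ gives

$$\mathbb P(S\cap\ker\mathcal A\ne\emptyset)\le2\,\mathbb P\big(\sup_{S}\langle H,Z\rangle\ge\|g\|\big),\tag{5}$$

$$\mathbb P(\mathcal A^*h\in C\text{ for some unit }h)\le2\,\mathbb P\big(\operatorname{dist}(H,C)\le\|g\|\big).\tag{6}$$

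Bound (5) will handle competitors near $M$. For distant ones we use the Wills functional of a bounded set $S$ in a Euclidean space,

$$W(S)=\mathbb E\exp\sup_{x\in S}\big(\langle\xi,x\rangle-\tfrac12\|x\|^2\big),$$

where $\xi$ is standard Gaussian. We also need the function

$$\psi(y)=\tfrac12\inf_{\beta>0}\big[\beta y^2+\log(1+1/\beta)\big],\qquad y\ge0.\tag{7}$$

If $y=1/\omega-\omega$ with $0<\omega\le1$, then

$$\psi(y)=\tfrac12(1-\omega^2)-\log\omega,\qquad\psi'(y)=\omega.\tag{8}$$

Thus $\psi$ is increasing and $1$-Lipschitz, and $\psi(0)=0$. By (7), $\psi(\sqrt{\cdot})$ is concave and $\psi(y)\ge\frac12+\log y$.

Parts (a)–(c) of the next lemma belong to the theory of the Wills functional developed by Vitale [15] and Mourtada [16]. In particular, (a) is Mourtada's comparison theorem. Part (d) is the exponential form of Gordon's inequality used by Stojnic [17]. We include the proofs.

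**Lemma 2.**

*(a) $W(\varphi(S))\le W(S)$ for every $1$-Lipschitz map $\varphi$.*

*(b) $W(S+T)\le W(S)W(T)$.*

*(c) A ball of radius $R$ in $\mathbb R^p$ has $\log W\le p\,\psi(R/\sqrt p)\le R\sqrt p$.*

*(d) For fixed $y>0$, uniformly over sets $S$ of unit matrices,*
$$\mathbb P(S\cap\ker\mathcal A\ne\emptyset)\le W(y\sqrt d\,S)\,e^{-d\psi(y)+o(d)} .$$

*Proof.* For (a) and (b) we may assume that the sets are finite. Let $(\xi_i)$ be a centered Gaussian vector whose covariance $C(s)$ is affine in $s\in[0,1]$. For $\beta>1$ put

$$Q=\sum_ie^{\beta(\xi_i-C_{ii}/2)},\qquad p_i=e^{\beta(\xi_i-C_{ii}/2)}/Q,\qquad D_{ij}=C_{ii}+C_{jj}-2C_{ij}.$$

Gaussian integration by parts gives

$$\frac{d}{ds}\,\mathbb E\,Q^{1/\beta}=\frac{\beta-1}{4}\,\mathbb E\Big[Q^{1/\beta}\sum_{i,j}p_ip_j\dot D_{ij}\Big].\tag{9}$$

For (a), interpolate from the Gram matrix of $\varphi(S)$ to that of $S$. Then $\dot D_{ij}\ge0$, and we let $\beta\to\infty$.

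For (b), take $\xi_{(x,z)}=\langle\xi,x\rangle+\langle s\xi+\sqrt{1-s^2}\,\xi',z\rangle$ for $(x,z)\in S\times T$, with $\xi'$ an independent copy of $\xi$. For the indices $(x,z)$ and $(x',z')$ we have $\dot D=2\Delta$, where $\Delta=\langle x-x',z-z'\rangle$. Exchanging $z$ and $z'$ reverses the sign of $\Delta$, and

$$p_{(x,z)}p_{(x',z')}=e^{-\beta s\Delta}\,p_{(x,z')}p_{(x',z)}.$$

So the sum in (9) is nonpositive. As $\beta\to\infty$, the values at $s=0$ and $s=1$ tend to $W(S)W(T)$ and $W(S+T)$.

For (c), if $\|x\|\le R$ and $\beta>0$, then $\langle\xi,x\rangle-\frac12\|x\|^2\le\frac12\beta R^2+\|\xi\|^2/(2+2\beta)$. Hence $W\le e^{\beta R^2/2}(1+1/\beta)^{p/2}$. Now minimize over $\beta$.

For (d), apply the decreasing function $u\mapsto e^{-y\sqrt d\,u}$ to the first comparison in Lemma 1. This bounds the probability by $W(y\sqrt d\,S)\,\mathbb Ee^{-y\sqrt d\|g\|}$. Laplace's method for the density of $\|g\|$ gives

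$$\tfrac1d\log\mathbb Ee^{-y\sqrt d\|g\|}\to\max_{\omega>0}\big[-y\omega+\tfrac12(1-\omega^2)+\log\omega\big]=-\psi(y).\qquad∎$$

The next lemma is the rank reduction argument of Barvinok and Pataki; see [18].

**Lemma 3.** *If there is a competitor, there is one of rank at most $\sqrt{2d}$.*

*Proof.* Let $U\Sigma V^T$ be the reduced singular value decomposition of a competitor of least rank $k$. Suppose that $k(k+1)/2>d$. Then $\mathcal A(UBV^T)=0$ for some symmetric $B\neq0$. On the interval where $\Sigma+sB$ is positive semidefinite,

$$P_a\big(U(\Sigma+sB)V^T\big)=k-\operatorname{tr}\big(I+a(\Sigma+sB)\big)^{-1}$$

is nonnegative and strictly concave in $s$. It is therefore strictly smaller at some finite endpoint than at $s=0$. That endpoint gives a competitor of smaller rank. ∎

**Theorem 1.** *Fix $t_0,y_1,\varepsilon>0$. W.h.p., every competitor with rank at most $\sqrt{2d}$ and $t\ge t_0$ satisfies*

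$$\sum_i\psi(yx_i)\ \ge\ \big(F\psi(y)-\varepsilon\big)r\qquad\text{for all }0\le y\le y_1.\tag{10}$$

*Proof.* The left side increases with $y$ and $\psi$ is Lipschitz, so it suffices to treat one fixed $y>0$. Call $X$ *bad* if $P_a(X)\le r$, $\operatorname{rank}X\le\sqrt{2d}$, $t\ge t_0$, and (10) is violated. This definition does not involve $\mathcal A$.

A bad $X$ has at most $2r$ singular values above $1/a$, and the others satisfy $\sigma\le2\rho_a(\sigma)/a$. Hence, for a constant $K$,

$$\|X\|_*\le2r/a+\sqrt{2r}\,\big(\kappa\sqrt r+t\sqrt{d/n}\big)\le Krt.$$

Round the numbers $\sigma_i/t$, $\sigma_i\|u_i^\perp\|/t$ and $\sigma_i\|v_i^\perp\|/t$ up to multiples $\lambda_i,\alpha_i,\beta_i$ of $1/n$. Call the resulting list the *type* of $X$. There are $e^{O(\sqrt d\log n)}=e^{o(d)}$ types.

Fix a type of a bad matrix. Let $S$ consist of the matrices $(X-M)/\|X-M\|_F$ with $X$ bad of that type. Then

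$$y\sqrt d\,S\ \subset\ y\sqrt n\,\Big(\sum_iT_i-[0,1/t_0]M\Big),$$

where

$$T_i=\{\lambda uv^T:\ \|u\|=\|v\|=1,\ 0\le\lambda\le\lambda_i,\ \lambda\|u^\perp\|\le\alpha_i,\ \lambda\|v^\perp\|\le\beta_i\}.$$

The map $(\lambda u,\lambda v)\mapsto\lambda uv^T$ is $1$-Lipschitz, since it lowers squared distances by

$$(\lambda-\lambda')^2+2\lambda\lambda'(1-\langle u,u'\rangle)(1-\langle v,v'\rangle).$$

So $T_i$ is a contraction of a subset of a product of four balls. Two of them have dimension $r$ and radius $\lambda_i$. The other two have dimension at most $n$ and radii $\alpha_i,\beta_i$. Lemma 2 gives

$$\log W(y\sqrt n\,T_i)\le n\psi(y\alpha_i)+n\psi(y\beta_i)+2y\lambda_i\sqrt{rn}.$$

The segment contributes $O(\log n)$ by Lemma 2(c). By Lemma 2(b) and the concavity of $\psi(\sqrt\cdot)$, for any bad $X$ of this type,

$$\log W(y\sqrt d\,S)\le2n\sum_i\psi(yx_i)+2yKr\sqrt{rn}+O(\sqrt d)\le d\psi(y)-2\varepsilon rn+o(d).$$

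Lemma 2(d) and a union bound over types show that w.h.p. no bad matrix is feasible. ∎

For small $y$, inequality (10) is a Gaussian width bound. For large $y$ it is a count of dimensions. The proof of (1) uses intermediate values.

## 3 The exact threshold of TrARMP for $a\le3$

In this section $M$ is flat and $w=(1+a)^{-2}$, so that $F_a=1+2w^2$. For $c\ge0$ define

$$\phi_c(x)=\frac{(1+c)^2x}{1+cx}=x+c-\frac{c(x-1)^2}{1+cx},\qquad\Psi_c(x)=x+\phi_c(x).\tag{11}$$

The condition $P_a(X)\le P_a(M)$ reads

$$\sum_i\phi_a(\sigma_i)\le(1+a)r.\tag{12}$$

Lemmas 4 and 5 will exclude distant competitors. Lemmas 6 and 7 will exclude nearby ones.

**Lemma 4.** *For $0<c\le3$ there is $y=y(c)\in(0,e^2)$, increasing in $c$, such that*
$$\frac{\psi(yx)}{\psi(y)}\le\frac{\Psi_c(x)}{2+c}\qquad\text{for all }x\ge0.$$

*Proof.* Choose $\omega\in(0,1)$ with $\log(\omega^{-2})=(1+c)(1-\omega^2)$, and put $y=1/\omega-\omega$. Then $\omega$ decreases with $c$, and $\omega^2>e^{-4}>1/81$. By (8), $2\psi(y)=(1-\omega^2)(2+c)$. We must therefore show that

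$$f(x)=\Psi_c(x)-\frac{2\psi(yx)}{1-\omega^2}\ge0.$$

With $u=\psi'(yx)$ we have

$$f'(x)=1+\frac{(1+c)^2}{(1+cx)^2}-\frac{2u}\omega .$$

Thus $f(0)=f(1)=f'(1)=0$, and by Rolle's theorem $f'(x_0)=0$ for some $x_0\in(0,1)$.

Where $u\le\omega/2$, we have $f'>0$. On the remaining interval, which contains $[0,1]$, put $T=(2u/\omega-1)^{-1/2}$. There $f'$ has the sign of $(1+c)T-(1+cx)$. Moreover,

$$yx=\frac1u-u=\frac2\omega\,\frac{T^2}{1+T^2}-\frac\omega2\,(1+T^{-2}).$$

This is increasing in $T$. With $p=T^2/(1+T^2)$, its second derivative is

$$\frac{4p^2(1-4p)-3\omega^2}{\omega T^4}\le\frac{1/27-3\omega^2}{\omega T^4}<0 .$$

So $T$ is strictly convex in $x$. Consequently $f'$ is negative on $(x_0,1)$ and positive outside $[x_0,1]$. Hence $f\ge0$. ∎

**Lemma 5.** *Let $0<\nu\le a\le3$ and $c=a-\nu$. If $\sigma>0$ and $0\le x\le\sigma\sqrt{2\nu}$, then*
$$\Psi_c(x)\le\phi_a(\sigma)+\nu(\sigma^2-2\sigma)+x^2/\sigma .$$

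*Proof.* By (11), the right side minus the left side equals

$$\Delta=\frac{(x-\sigma)^2}{\sigma}+\frac{c(x-1)^2}{1+cx}+\Big(\nu-\frac a{1+a\sigma}\Big)(\sigma-1)^2 .$$

If $1$ lies between $x$ and $\sigma$, the first term is at least $(\sigma-1)^2/\sigma$, so $\Delta\ge0$. If $\sigma$ lies between $1$ and $x$, the second term is at least $c(\sigma-1)^2/(1+c\sigma)$. Since $\frac c{1+c\sigma}+\nu\ge\frac a{1+a\sigma}$, again $\Delta\ge0$.

It remains to treat $x$ strictly between $1$ and $\sigma$. With $z=x/\sigma$, this means $z<1<x$ or $x<1<z$. For fixed $a,\sigma,x$, the quantity $\Delta$ is concave in $\nu\in[z^2/2,a]$ and nonnegative at $\nu=a$. We may therefore take $\nu=z^2/2$. Then

$$\frac\Delta x=\frac{(1+a)^2}{z+ax}-\frac{(1+c)^2}{1+cx}+\frac x2-1 .$$

Put $\lambda=(1+c)/(1+cx)$. Apply $\alpha^2/\beta\ge2\alpha\lambda-\beta\lambda^2$ to the first fraction; for the second it is an equality. This gives

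$$\frac\Delta x\ge f(\lambda):=z^2\lambda+\Big(1-z-\frac{z^2x}2\Big)\lambda^2+\frac x2-1 .$$

On $(0,\infty)$ the function $f$ is concave or increasing, so its minimum over an interval occurs at an endpoint. In both remaining cases,

$$f(1)=(z-1)\big(z-\tfrac x2(z+1)\big)\ge0 .$$

If $z<1<x$, then $\lambda\in[1/x,1]$, and

$$2x^3f(1/x)=(zx-1)^2+(x-1)^3(x+1)\ge0 .$$

If $x<1<z$, then $c\le5/2$. So $\lambda\in[1,\ell]$, where $\ell=7/(2+5x)\le7/2$. Substituting $x=(7-2\ell)/(5\ell)$ gives

$$f(\ell)=\frac{\ell(3+2\ell)}{10}\,z^2-\ell^2z+\frac{10\ell^3-12\ell+7}{10\ell}.$$

The discriminant of this quadratic in $z$ is $-(\ell-1)^2(21+20\ell-5\ell^2)/25\le0$. Hence $f(\ell)\ge0$. ∎

**Lemma 6.** *Let $\zeta>0$ and $\nu=\zeta^2/2\ge a$. If nonnegative numbers $\sigma_1,\dots,\sigma_n$ satisfy (12), then*
$$\sum_{i\le r}\big[\sigma_i-\nu(\sigma_i-1)^2\big]+\sum_{i>r}\big[2\zeta\sigma_i-\nu\sigma_i^2\big]\le F_a\,r .$$

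*Proof.* Put

$$p=\max\Big\{1,\ w\max_{\tau\ge0}(2\zeta-\nu\tau)(1+a\tau)\Big\}.$$

Then $2\zeta\tau-\nu\tau^2\le p\,\phi_a(\tau)$ for all $\tau\geq0$. For $\sigma=1+\delta\ge0$, (11) gives

$$\sigma-\nu\delta^2-p\big(\phi_a(\sigma)-\phi_a(1)\big)\le1+(1-p)\delta-(\nu-pa)\delta^2 .$$

By (12), it suffices to bound the right side by $1+2w^2$. This is clear if $p=1$. If $p>1$, it follows from

$$(p-1)^2+8aw^2p\le(2w\zeta)^2,\tag{13}$$

which we now prove.

If $\zeta\ge4a$, then $p=2w\zeta$. In this case (13) says $1-2p+8aw^2p\le0$, which holds because $8aw^2\le27/32$.

If $\zeta<4a$, then $p=w(4a+\zeta)^2/(8a)$. Put $q=\sqrt p$ and $\theta=\sqrt{8aw}$. Then $1<q<\theta\le\sqrt2$ and $2w\zeta=\theta[(2-\theta)q+\theta(q-1)]$. Therefore

$$(2w\zeta)^2\ge\theta^2(2-\theta)^2p+2\theta^3(2-\theta)\,q(q-1).$$

The inequality $1+2a\ge\sqrt{8a}$ gives $2-\theta\ge\sqrt w$, so the first term is at least $8aw^2p$. Since $\theta^3(2-\theta)\ge1$ and $p\le2$, the second is at least $q^2-1\ge(p-1)^2$. ∎

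**Lemma 7.** *Fix $\varepsilon>0$ and put $\widetilde H=(H-H_{11})/((1+\varepsilon)\sqrt n)$. W.h.p., for all $t>0$,*
$$\sigma_1(M+t\widetilde H)\le1+t^2,\qquad\sigma_{r+1}(M+t\widetilde H)\le2t .$$

*Proof.* For unit vectors $u,v$, write $s=\|u^\perp\|$ and $s'=\|v^\perp\|$. We first show that w.h.p. $u^T\widetilde Hv\le s+s'$ for all $u,v$.

If $s+s'\le\varepsilon/2$, this follows from

$$u^T(H-H_{11})v\le\|H_{21}\|s+\|H_{12}\|s'+\|H_{22}\|ss'.$$

For the other pairs, compare $u^THv$ with $\langle\xi,u\rangle+\langle\xi',v\rangle$, where $\xi,\xi'$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality for processes with equal means [19, Theorem 2.2.3] gives

$$\mathbb E\sup_{u,v}\big[u^THv-\sqrt n\,(s+s')\big]\le2(\sqrt r+1).$$

By concentration, this supremum and $\|H_{11}\|$ are w.h.p. at most $o(\sqrt n)$. This covers $s+s'\ge\varepsilon/2$.

It follows that $\|\widetilde H\|\le2$, and Weyl's inequality gives the second assertion. The first follows from

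$$u^T(M+t\widetilde H)v\le1-\tfrac12(s^2+s'^2)+t(s+s')\le1+t^2.\qquad∎$$

**Theorem 2.** *Let $M$ be flat.*

*1) If $0<a\le3$ and $F>F_a$, then w.h.p. TrARMP recovers $M$.*

*2) For every $a>0$, if $F<F_a$, then w.h.p. $M$ is not a local minimizer, so TrARMP fails.*

*Proof.* 1) Let $X\ne M$ satisfy (12). Put $Z=X-M$ and $\nu=1/(2t^2)$, so that $\nu\|Z\|_F^2=d/(2n)$.

*Nearby competitors: $\nu\ge a$.* We have $\langle\widetilde H,M\rangle=0$. Von Neumann's trace inequality, Lemma 7, and Lemma 6 with $\zeta=1/t$ give

$$\frac1t\langle\widetilde H,Z\rangle-\nu\|Z\|_F^2=2\nu\langle M+t\widetilde H,X\rangle-\nu\|X\|_F^2-\nu r\le F_ar .$$

Thus w.h.p., for all such $X$,

$$\frac{\langle H,Z\rangle}{\|Z\|_F}\le(1+\varepsilon)\frac{F_arn+d/2}{\sqrt d}+\|H_{11}\|_F\le\Big((1+\varepsilon)\frac{F_a+F}{2F}+o(1)\Big)\sqrt d .$$

For small $\varepsilon$ the coefficient is below $1$. By (5), w.h.p. none of these matrices is feasible.

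*Distant competitors: $\nu<a$.* Choose $F'$ with $(1+F)/2<F'<F$. We claim that w.h.p. every distant competitor of rank at most $\sqrt{2d}$ satisfies

$$\sum_i\Psi_c(x_i)\ge(2+c)F'r\qquad\text{for all }c\in[0,3].\tag{14}$$

Fix $c_0\in(0,3)$ with $(1+c_0)^2F'<F$. For $c\ge c_0$, Theorem 1 and Lemma 4 give (14) with $(1+c_0)^2F'$ in place of $F'$. For $c<c_0$, use $\Psi_c\ge(1+c_0)^{-2}\Psi_{c_0}$. This proves the claim.

Now take $c=a-\nu$. Since $u_i^TMv_i\le1-s_i^2$,

$$\sum_i\Big[\nu(\sigma_i^2-2\sigma_i)+\frac{x_i^2}{\sigma_i}\Big]=\nu\sum_i\big[\sigma_i^2-2\sigma_i(1-s_i^2)\big]\le\nu\big(\|Z\|_F^2-r\big)=\frac d{2n}-\nu r .$$

Lemma 5 and (12) yield

$$\sum_i\Psi_c(x_i)\le(1+c+F+o(1))r.$$

This contradicts (14), because $2F'>1+F$ and $F'>1$. Together with Lemma 3, the two cases exclude all competitors.

2) First-order perturbation of the singular values shows that the one-sided derivative of $P_a/a$ at $M$ in direction $Z$ is

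$$w\operatorname{tr}Z_{11}+\|Z_{22}\|_*=\max_{G\in\mathcal K}\langle G,Z\rangle,\qquad\mathcal K=\{\operatorname{diag}(wI_r,B):\|B\|\le1\}.$$

If $M$ is a local minimizer, this derivative is nonnegative on $\ker\mathcal A$. By separation, $\mathcal K$ then meets the range of $\mathcal A^*$. Since $0\notin\mathcal K$, some unit $h$ has $\mathcal A^*h\in C:=\mathbb R_+\mathcal K$. On the other hand,

$$\operatorname{dist}(H,C)^2=\|H_{12}\|_F^2+\|H_{21}\|_F^2+\min_{\lambda\ge0}\Big[\|H_{11}-\lambda wI_r\|_F^2+\sum_i(\sigma_i(H_{22})-\lambda)_+^2\Big].$$

Use (4) for $\lambda\le(2-\varepsilon)\sqrt n$, and the first term in brackets for larger $\lambda$. Since $\varepsilon$ is arbitrary, w.h.p.

$$\operatorname{dist}(H,C)^2\ge(2+4w^2-o(1))rn=(F_a/F-o(1))\,d .$$

By (6), w.h.p. no such $h$ exists. ∎

## 4 The threshold of TrARMP for large $a$

For large $a$, the competitors we construct have slightly fewer than $r$ large singular values and many tiny ones. The construction uses a second moment calculation, as in the study of random polynomial systems [20], followed by concentration, as in Frieze [21].

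**Lemma 8.** *Let $r\to\infty$. Fix $\eta\in(0,1)$ and $\epsilon,L>0$, and put $\mu=\kappa^2/(L^2F(1-\eta))$. Suppose that*

$$\mu<\frac14,\qquad\eta\log\Big(1+\frac1\epsilon\Big)+\mu<\log\frac{2+\epsilon}{1+\epsilon},\tag{15}$$

$$F\Big(1-\eta+aL\sqrt{\epsilon/2}\Big)<\frac a{1+a}.\tag{16}$$

*Then w.h.p. TrARMP fails.*

*Proof.* Choose $\eta'\in(\eta,1)$ and $\mu'>\mu$ that still satisfy (15). Put $k=\lceil(1-\eta)d/(2n)\rceil$ and $\tilde b=b/(L\sqrt k)$. W.h.p. $\|\tilde b\|^2\le\mu'd$, and we condition on such a $b$.

Let $\pi$ be the law of $Y=UV^T$, placed in the lower right block, where $U,V$ are independent uniform orthonormal $k$-frames in $\mathbb R^{n-r}$. The Gaussian field $G(Y)=\mathcal A(Y)/\sqrt k$ is independent of $b$. Its coordinates are independent, with covariance $q=\langle Y,Y'\rangle/k$.

*Step 1: the overlap.* For independent $Y,Y'$, put $C_1=U^TU'$ and $C_2=V^TV'$. Then $2k|q|\le\|C_1\|_F^2+\|C_2\|_F^2$. By the arithmetic–geometric mean inequality,

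$$\det(I-C_1^TC_1)\det(I-C_2^TC_2)\le(1-|q|)^{2k}.$$

The two determinants are independent and have Wilks' distribution [22, §8.4]. That is, each is a product of independent $\mathrm{Beta}(p_i,k/2)$ variables with $p_i=(n-r-k-i+1)/2$, $1\le i\le k$.

Put $\alpha=(1-\eta')d/(4k)$. Since $\eta'>\eta$, each $p_i-\alpha$ is at least a positive constant times $n$. The moment of order $-\alpha$ of each Beta variable is therefore

$$\frac{\Gamma(p_i-\alpha)\,\Gamma(p_i+k/2)}{\Gamma(p_i)\,\Gamma(p_i+k/2-\alpha)}=e^{O(k)}.$$

Hence

$$\mathbb E(1-|q|)^{-(1-\eta')d/2}\le e^{O(k^2)}=e^{o(d)}.\tag{17}$$

*Step 2: the second moment.* Let $\varphi$ be the density of $N(0,\epsilon I_d)$, and put $Q=\int\varphi(G(Y)-\tilde b)\,d\pi(Y)$. With $\bar q=q/(1+\epsilon)$, Gaussian integration gives

$$\frac{\mathbb EQ^2}{(\mathbb EQ)^2}=\mathbb E\Big[(1-\bar q^2)^{-d/2}\exp\Big(\frac{\|\tilde b\|^2}{1+\epsilon}\,\frac{\bar q}{1+\bar q}\Big)\Big]\le\mathbb E\Big[(1-|q|)^{-(1-\eta')d/2}\,e^{d\chi(|\bar q|)/2}\Big],$$

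where

$$\chi(x)=-\eta'\log(1-x)-\log(1+x)+\frac{2\mu'x}{1+x}.$$

Since $\mu'<1/4$, the function $\chi$ is convex on $[0,1)$. It vanishes at $0$ and, by (15), is negative at $1/(1+\epsilon)$. Thus $\chi(|\bar q|)\le0$, and (17) gives $\mathbb EQ^2\le e^{o(d)}(\mathbb EQ)^2$.

Let $Q'$ be the part of $Q$ coming from $\|G(Y)-\tilde b\|^2\le\epsilon d$. Under the law weighted by $\varphi(G(Y)-\tilde b)$, the vector $G(Y)-\tilde b$ is Gaussian with mean $-\epsilon\tilde b/(1+\epsilon)$ and covariance $\epsilon I_d/(1+\epsilon)$. Its mean square is at most $\epsilon d(1+\epsilon/4)/(1+\epsilon)$. Hence $\mathbb EQ'\ge\frac12\mathbb EQ$ for large $n$, and

$$\mathbb P(Q'>0)\ge(\mathbb EQ')^2/\mathbb EQ^2\ge e^{-o(d)}.$$

The quantity $\min_Y\|G(Y)-\tilde b\|$ is a $1$-Lipschitz function of the Gaussian entries. By concentration, it is w.h.p. at most $(1+o(1))\sqrt{\epsilon d}$. So some $Y$ of rank $k$ satisfies

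$$\|b-\mathcal A(LY)\|\le(1+o(1))L\sqrt{k\epsilon d}.$$

*Step 3: exact feasibility.* Apply (4) and (6) to operator norm balls. W.h.p., $\|\mathcal A^*h\|\ge(2-o(1))\sqrt n\,\|h\|$ for all $h$. By duality, every $z\in\mathbb R^d$ has a preimage of nuclear norm at most $\|z\|/((2-o(1))\sqrt n)$. Thus there is $E$ with

$$\mathcal A(LY+E)=b,\qquad\|E\|_*\le\big(FL\sqrt{\epsilon/2}+o(1)\big)r .$$

Weyl's inequality gives $P_a(LY+E)\le k+a\|E\|_*$. Since $k/r\to F(1-\eta)$, condition (16) makes this smaller than $ra/(1+a)\le P_a(M)$. ∎

**Theorem 3.** *Let $r\to\infty$. For each $\delta\in(0,1)$ there is $a_0=a_0(\delta,\kappa)$ such that the following hold for every fixed $a\ge a_0$.*

*1) If $F\ge1+\dfrac{1+\delta}{2\log_2a}$, then w.h.p. TrARMP recovers $M$.*

*2) If $F\le1+\dfrac{1-\delta}{2\log_2a}$, then w.h.p. TrARMP fails.*

*Proof.* 1) Put $t_0=(\log a)^{-2}$. Let $X\ne M$ satisfy $P_a(X)\le P_a(M)$, and write $Z=X-M$ and $R=\|Z\|_F$.

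*Nearby competitors: $t\le t_0$.* Put $e_i=\sigma_i-\sigma_i(M)$. Mirsky's inequality gives $\sum e_i^2\le R^2$. For $i\le r$, treating $\sigma_i\ge\frac12$ and $\sigma_i<\frac12$ separately,

$$\rho_a(\sigma_i(M))-\rho_a(\sigma_i)\le\frac{|e_i|}{1+a\sigma_i}\le\frac{2|e_i|}a+2e_i^2 .$$

For $i>r$ and $a\ge1$, we have $\sigma_i\le2\rho_a(\sigma_i)+e_i^2$. Therefore

$$\sum_{i>r}\sigma_i\le4\sqrt r\,R/a+4R^2 .$$

Let $\Pi$ project onto the span of $u_1,\dots,u_r$, and let $\Pi_0$ project onto the first $r$ coordinates. The matrix $\Pi X$ is a best rank-$r$ approximation of $X$, so $\|X-\Pi X\|_F\le R$. Since $\sigma_r(M)\ge1$,

$$\sum_{i\le r}\|u_i^\perp\|^2=\|(I-\Pi)\Pi_0\|_F^2\le\|(I-\Pi)M\|_F^2\le4R^2 .$$

Also $\sum_i\sigma_i^2\|v_i^\perp\|^2\le R^2$. By Cauchy–Schwarz,

$$\|Z_{22}\|_*\le\sum_i\sigma_i\|u_i^\perp\|\|v_i^\perp\|\le4\sqrt r\,R/a+6R^2 .$$

Consequently, w.h.p. and for all such $X$,

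$$\frac{\langle H,Z\rangle}R\le\|H-H_{22}\|_F+\|H_{22}\|\frac{\|Z_{22}\|_*}R\le\Big(\frac{1+6/a}{\sqrt F}+12t_0+o(1)\Big)\sqrt d .$$

For large $a$ the coefficient is below $1$, and (5) excludes these matrices.

*Distant competitors: $t\ge t_0$.* Put $y=at_0$ and $\Lambda=\frac12(1+y^{-1/2})\log(1+2y^2)$. For large $y$ and all $x\ge0$,

$$\psi(yx)\le\frac{x^2}4+\Lambda\,\frac{yx}{1+yx}.\tag{18}$$

Indeed, if $yx\ge\sqrt y$, take $\beta=1/(2y^2)$ in (7). If $0<yx<\sqrt y$, then

$$\Big(1+\frac1{yx}\Big)\psi(yx)\le\psi(\sqrt y)+1\le\Lambda .$$

Since $yx_i\le a\sigma_i$, inequalities (3) and (18) give

$$\sum_i\psi(yx_i)\le\frac d{4n}+\Lambda r .$$

By Theorem 1 and $\psi(y)\ge\frac12+\log y$, w.h.p. there is no distant competitor of rank at most $\sqrt{2d}$, provided that $F\log y>\Lambda$. As $a\to\infty$,

$$\frac\Lambda{\log y}=1+\frac{1+o(1)}{2\log_2a}.$$

So the condition holds for large $a$, and Lemma 3 finishes this part.

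2) Apply Lemma 8 with

$$\eta=\frac{1-\delta/2}{2\log_2a},\qquad L=\log a,\qquad\epsilon=a^{-2}(\log a)^{-6}.$$

As $a\to\infty$, we have $\mu\to0$ and $\eta\log(1+1/\epsilon)\to(1-\delta/2)\log2$. Thus (15) holds for large $a$. The left side of (16) is at most

$$1-\frac\delta{4\log_2a}+O\big((\log a)^{-2}\big),$$

which is less than $a/(1+a)$ for large $a$. ∎

## 5 Non-monotone dependence on the parameter $a$

**Theorem 4.** *Let $M$ be flat, $r\to\infty$ and $1+\frac1{128}<F\le1.02$. Each of the following holds w.h.p.*

*1) TrARMP recovers $M$ for $a=3$.*

*2) TrARMP fails for $a=10^3$. If $F\le1.01$, it fails for each $a\in[10^3,10^8]$.*

*3) TrARMP recovers $M$ for each sufficiently large fixed $a$.*

*Proof.* Statements 1) and 3) follow from Theorems 2 and 3. For 2), apply Lemma 8 with $L=10$ and the following values.

| Range | $\eta$ | $\epsilon$ | $\eta\log(1+1/\epsilon)+\mu$ | Left side of (16) |
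|---|---|---|---|---|
| $F\le1.02,\ a=10^3$ | $0.022$ | $e^{-31}$ | $<0.6924$ | $<0.99891$ |
| $F\le1.01,\ 10^3\le a\le10^8$ | $0.0115$ | $e^{-59}$ | $<0.6888$ | $<0.99850$ |

In both rows $\mu<0.0103$, $\log\frac{2+\epsilon}{1+\epsilon}>0.693$ and $a/(1+a)>0.999$. So (15) and (16) hold. ∎

At $F=1.01$, Theorem 2 also gives failure for $a<200^{1/4}-1\approx2.76$. The outcome therefore changes at least three times as $a$ increases.

## 6 Conclusions

For flat matrices, the fraction function with $a=3$ lowers the required freedom ratio from $3$ to $1.0078125$. A much closer approximation of the rank can need more measurements, even when it is minimized globally. In the large-$a$ regime, recovery at $\mathrm{FR}=1+\varepsilon$ begins at $a=2^{(1+o(1))/(2\varepsilon)}$.

These are asymptotic statements about global minimizers under Gaussian measurements. They do not describe the finite completion experiments of [1] or the iterates of its algorithm. The exact threshold remains undetermined for intermediate $a>3$, for unequal singular values at moderate $a$, and for rank proportional to $n$.
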